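# A Short Proof of the Closed-Orbit Criterion for Planar Switched Systems with Regular Delayed Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legat et al. state that, for a class of two-mode planar hybrid automata, the maximum detection delay that preserves stability equals the least delay that creates a closed orbit, provided that the former is below an explicit threshold. Their argument treats every delayed trajectory as *regular*: roughly, it switches during its first excursion into the second domain on each turn, and leaves that domain transversally. Under their hypotheses, we give a short proof of the identity when trajectories are regular. This proviso cannot be omitted. If short excursions may go undetected, the identity fails for an explicit system that meets all the published hypotheses. The regularity we require is also necessary, so the proof covers every system in the class for which the identity is true.

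## I. Introduction

A simulator of a hybrid system notices a change of mode some time after it has become due. This lag can make a stable system look unstable, so it is useful to know how much of it can be tolerated. For planar systems with two modes, Legat, Gomes, Karalis, Jungers, Navarro-López and Vangheluwe [1, Theorem 1] identify the Maximum Stable Delay $\sigma$ with the infimum $\hat\sigma$ of the delays that allow a closed orbit.

**Contributions.** We give a shorter proof of $\sigma=\hat\sigma$, under the hypotheses of [1] and for trajectories of the form considered there, which we call regular (Section IV). The idea is to follow a delayed trajectory up to a time $t$, finish the turn without delay, and apply the intermediate value theorem in $t$. This removes the analysis of self-intersections in [1, Lemmas 1 and 3], the recursive construction of delays in [1, Lemma 4], and the three-variable Poincaré map of [1, Lemma 6]. The Jordan curve theorem is used once, on trajectories without delay.

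Our statement differs from the printed one in one respect. In [1], regularity is presented as a consequence of the assumptions. It does not follow from them, and in the delay model of Section III the printed theorem is false without it (Section V). We therefore state it explicitly, in a form that is necessary as well as sufficient. We also give conditions on the vector fields that guarantee it and that hold for the bouncing ball of [1].

**Related Work.** The setting comes from [1], whose extended version is [2, Chapter 6] and which follows the Lyapunov-based estimates of [3]. Two ideas are also taken from [1]: obtaining a closed orbit from intermediate delays, and obtaining one as the limit of a decreasing sequence of returns. Lemma 2 is the classical monotonicity argument of Poincaré–Bendixson theory [4, Section 10.4]. Periodic solutions on the boundary of stability were studied for linear differential inclusions by Pyatnitskii and Rapoport [5].

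Clark, Bloch and Colombo [6] prove a Poincaré–Bendixson theorem for deterministic systems with resets. Bochi and Morris [7] prove one for compact families of curves that can be spliced wherever they meet. Neither applies directly here, because delayed trajectories are non-deterministic, may be unbounded, and cannot be spliced freely.

## II. Motivating Example: One Bounce

Consider the ball of [1], which alternates between contact and free fall. Suppose that late detection makes one bounce end with more compression than it started with. Replay that bounce, but make the detector exact from time $t$ onwards. For early $t$ we see the physical bounce, which loses compression. For late $t$ we see the faulty bounce, which gains some. An intermediate $t$ restores the initial compression and gives a closed orbit.

This picture needs the outcome to depend continuously on $t$. Continuity can fail if the detector overlooks one event altogether and then reacts to another during the same turn. The definitions below separate these two situations.

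## III. Problem Formulation

Let $g:\mathbb R^2\to\mathbb R$ be continuously differentiable, and put
$$\mathrm{Dom}(1)=\{g\le0\},\qquad \mathrm{Dom}(2)=\{g\ge0\},\qquad G=\{g=0\}.$$
A delayed mode runs outside its domain, so its vector field must be defined there. We take $f_1,f_2$ to be locally Lipschitz on $\mathbb R^2$, with flows $\phi_1,\phi_2$ defined for all $t\ge0$.

**Definition 1 (Trajectory).** Let $H\ge0$. A *trajectory of $\mathcal S_H$* is a continuous curve divided into *phases* of positive length, finitely many in any bounded time, whose modes alternate. A phase in mode $q$ starts in $\mathrm{Dom}(q)$, follows $\phi_q$, and never spends more than $H$ consecutive units of time outside $\mathrm{Dom}(q)$. The undelayed system is $\mathcal S=\mathcal S_0$.

In [1], $\mathcal S_H$ is defined by reference to a figure in [2], which we have not consulted. Definition 1 follows the use made of $\mathcal S_H$ in [1]. In particular, a short excursion may be ignored, as in Remark 1 and the proof of Lemma 3 of that paper.

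A trajectory is *complete* if it is defined on $[0,\infty)$. An equilibrium is *globally asymptotically stable* (GAS) if it is Lyapunov stable, a complete trajectory starts at every point, and all complete trajectories tend to it. A *closed orbit* is a trajectory that has the same mode and position at two times and is not constant between them.

As in [1], we assume throughout that the equilibrium, which we place at $0$, satisfies $g(0)<0$ and is GAS both for $\mathcal S$ and for mode 1, that is, for $\dot x=f_1(x)$. Then $\phi_1(\cdot,t)\to0$ uniformly on compact sets, and there is a ball $B$ about $0$ whose forward $f_1$-orbits avoid $\mathrm{Dom}(2)$. Hence $0$ is Lyapunov stable for every $\mathcal S_H$, and only convergence is in question.

**Problem 1.** Compare
$$\sigma=\sup\{H\ge0\mid 0\text{ is GAS for }\mathcal S_H\}
\quad\text{and}\quad
\hat\sigma=\inf\{H\ge0\mid \mathcal S_H\text{ has a closed orbit}\}.$$

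## IV. Orbits and Stability

We first recall the hypotheses of [1]. Write $\tau^q_U(z)=\inf\{t>0\mid\phi_q(z,t)\in U\}$. The *Poincaré curve* is a set
$$S_p=\{s=0,\ \nabla s\cdot f_1>0\},$$
disjoint from $G$, where $s$ is continuously differentiable.

**Assumption 1.** $S_p$ is path connected, its closure is $S_p\cup\{0\}$, and the Euclidean norm is injective on it.

Since $S_p$ is a one-dimensional manifold, the norm then maps it homeomorphically onto $(0,\infty)$. We identify points of $S_p$ with their norms. By connectedness, $g<0$ on $S_p$.

**Assumption 2.** Let
$$\tilde G=\{z\in G\mid\nabla g(z)\cdot f_2(z)<0\},\qquad T_2=\inf_{z\in\tilde G}\tau^2_{S_p}(z),$$
$$D=\{\phi_2(z,h)\mid z\in\tilde G,\ 0\le h<T_2\}.$$
Every $z\in D$ satisfies $\tau^1_{S_p}(z)<\tau^1_G(z)\le\infty$.

**Assumption 3.** An $f_2$-orbit that starts in the interior of $\mathrm{Dom}(2)$ first meets $G$ outside the tangency set
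$$Z=\{z\in G\mid\nabla g(z)\cdot f_2(z)=0\}.$$

Assumptions 1–3 are in force from now on. The fourth assumption of [1] is not needed. We write $M=\mathrm{Dom}(2)\setminus Z$.

**Definition 2 (Regularity).** A mode 2 phase of a trajectory $\gamma$, starting at time $a$, is *regular* if there are a time $\alpha\le a$ and a time $\beta$ in the phase such that:

1. $\gamma$ stays in $\mathrm{Dom}(1)$ from its last passage on $S_p$ before $a$, if there is one, until $\alpha$;
2. $\gamma(t)\in M$ for $\alpha<t<\beta$, and $\gamma(\beta)\in\tilde G$.

A complete trajectory is *regular* if, after some time, it is in mode 2 only during regular phases.

This includes the pattern described in [1, Eqs. (5)–(7)], whose points $x_1,x_2,x_3$ are $\gamma(\alpha),\gamma(a),\gamma(\beta)$. Turns spent entirely in mode 1 are not restricted.

The proofs of the next five statements are in the Appendix. The first describes how a turn is finished without delay. For $z\in\mathrm{Dom}(2)$, let
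$$e(z)=\inf\{t\ge0\mid g(\phi_2(z,t))<0\},\qquad E(z)=\phi_2(z,e(z)).$$
For $z\in D$, let $P(z)$ be the first point of $S_p$ on the $f_1$-orbit of $z$.

**Lemma 1.** (a) The function $e$ is finite and upper semicontinuous. The maps $E:M\to\tilde G$ and $P:D\to S_p$ are continuous.

(b) Let $H<T_2$. A complete trajectory of $\mathcal S_H$ that is in mode 2 at a point of $\tilde G$ switches within time $H$, at some $z\in D$. It then stays in mode 1 until it reaches $P(z)$.

Without delay, every return to $S_p$ is closer to the equilibrium.

**Lemma 2.** If a non-constant trajectory of $\mathcal S$, or of $\dot x=f_1(x)$, goes from $x\in S_p$ to $y\in S_p$, then $y<x$.

A *lap* of $\mathcal S_H$ is a trajectory from $S_p$ to $S_p$ in three pieces. It follows $f_1$ to a point $z\in\mathrm{Dom}(2)$, then follows $f_2$ for a time in $[0,e(z)+H]$ to a point of $\mathrm{Dom}(1)$, and then follows $f_1$ again. A lap is *regular* if its middle piece is a regular phase and it meets $S_p$ only at its ends. We will take limits of laps twice.

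**Lemma 3.** Suppose that $\mathcal S_{H_k}$ has a lap from $x_k$ to $y_k$, where $H_k\to H$, $x_k\to x\in S_p$ and $y_k\ge x$. Then $\mathcal S_H$ has a non-constant trajectory from $x$ to a limit point $y\in S_p$ of $(y_k)$.

The next lemma is the argument of Section II.

**Lemma 4.** Let $H<T_2$, and suppose that $\mathcal S_H$ has no closed orbit. If a regular lap of $\mathcal S_H$ goes from $x$ to $y$, then $y<x$.

In the absence of closed orbits, the returns of a regular trajectory therefore decrease, and Lemma 3 prevents them from having a positive limit.

**Proposition 1.** Let $H<T_2$. If $\mathcal S_H$ has no closed orbit, then every regular complete trajectory of $\mathcal S_H$ tends to $0$.

**Theorem 1.** In the setting of Section III, let Assumptions 1–3 hold and let $\sigma<T_2$. Then $\sigma\le\hat\sigma$. The identity
$$\sigma=\hat\sigma$$
holds if the complete trajectories of $\mathcal S_H$ are regular for all $H<T_2$. More precisely, it holds if and only if they are regular for all $H<\min(T_2,\hat\sigma)$.

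*Proof.* In mode $q$, the time elapsed since a trajectory was last in $\mathrm{Dom}(q)$ is determined by its position, through the backward flow of $f_q$. The loop of a closed orbit of $\mathcal S_H$ can therefore be repeated forever. This gives a non-convergent trajectory of every $\mathcal S_{H'}$ with $H'\ge H$, so $\sigma\le\hat\sigma$.

If the complete trajectories are regular for all $H<\min(T_2,\hat\sigma)$, then Proposition 1 gives $\sigma\ge\min(T_2,\hat\sigma)$. Since $\sigma<T_2$, it follows that $\sigma\ge\hat\sigma$.

Conversely, if $H<\hat\sigma=\sigma$, then every complete trajectory of $\mathcal S_H$ tends to $0$. It is eventually in mode 1, and so it is regular. ∎

## V. Results

This section shows how to check regularity from the vector fields, and then shows that it can fail. Neither result is used in the proof of Theorem 1.

**Corollary 1.** Let Assumptions 1–3 hold and let $\sigma<T_2$. Then $\sigma=\hat\sigma$ provided that:

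1. $Z$ is finite; and
2. for all but finitely many $x\in S_p$, the set $\{t\in[0,\tau^1_{S_p}(x))\mid\phi_1(x,t)\in\mathrm{Dom}(2)\}$ is an interval or is empty.

If $\nabla g\cdot f_1=\nabla g\cdot f_2$ on $G$, then the first condition implies the second.

For the bouncing ball, $g$ is an affine function of the height. Both $\nabla g\cdot f_1$ and $\nabla g\cdot f_2$ are the same nonzero multiple of the velocity, and $Z$ is a single point. That example therefore needs nothing beyond the hypotheses of [1].

**Example 1 (An ignored event).** Use coordinates $(\theta,u)$ defined by
$$x=\exp\!\big(u-\tfrac{\theta}{4\pi}\big)\,(\cos\theta,\sin\theta),\qquad 0\le\theta<2\pi .$$
Let $f_1$ be the linear stable focus given by $(\dot\theta,\dot u)=(1,0)$, and let $s$ be the second Cartesian coordinate. Then $S_p=\{\theta=0\}$, and $u$ drops by $\frac12$ at each passage on $S_p$.

Measure distances in the $(\theta,u)$-plane. Let $W_1$ be the closed $\frac12$-neighbourhood of $\{1\}\times[0,\infty)$, and let $W_2$ be the closed $1$-neighbourhood of $\{4\}\times[3,\infty)$. Choose $g$ so that $\mathrm{Dom}(2)=W_1\cup W_2$ and $\nabla g\ne0$ on $G$. Put
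$$c(u)=\min(1,\max(0,u)),\qquad \chi_i=\max\big(0,\,1-4\operatorname{dist}(\cdot,W_i)\big),$$
$$f_2=(1,0)-\chi_1\,c(u)\,(\theta,1)+\chi_2\,\big(c(u-3)-1,\ 1\big).$$
In Cartesian coordinates both fields are globally Lipschitz and vanish only at $0$.

Mode 2 sends the state inwards in the narrow region $W_1$ and outwards in the wide region $W_2$. A trajectory coming from $S_p$ can reach $W_2$ only by ignoring $W_1$.

**Proposition 2.** Example 1 satisfies all the hypotheses of [1, Theorem 1], but with $\mathcal S_H$ as in Definition 1 it has $\sigma=1$ and $\hat\sigma\ge\frac54$.

The step of [1] that fails on this example is in the proof of its Lemma 3, where any turn that uses mode 2 is taken to follow the pattern of its Eqs. (5)–(7).

## VI. Conclusion

Under the hypotheses of [1], the closed-orbit criterion for regular trajectories follows from classical monotonicity, a limit of laps, and one application of the intermediate value theorem. Corollary 1 confirms the criterion for systems such as the bouncing ball. Example 1 shows that when one event can be overlooked and another detected in the same turn, a search for closed orbits may overestimate the safe delay.

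## References

[1] B. Legat, C. Gomes, P. Karalis, R. M. Jungers, E. M. Navarro-López, and H. Vangheluwe, "Stability of planar switched systems under delayed event detection," arXiv:2009.04505, 2020.

[2] C. Gomes, "Property preservation in co-simulation," Ph.D. thesis, University of Antwerp, 2019.

[3] C. Gomes, P. Karalis, E. M. Navarro-López, and H. Vangheluwe, "Approximated stability analysis of bi-modal hybrid co-simulation scenarios," in *1st Workshop on Formal Co-Simulation of Cyber-Physical Systems*. Springer, 2017, pp. 345–360.

[4] M. W. Hirsch, S. Smale, and R. L. Devaney, *Differential Equations, Dynamical Systems, and an Introduction to Chaos*. Academic Press, 2012.

[5] E. S. Pyatnitskii and L. B. Rapoport, "Boundary of the domain of asymptotic stability of selector-linear differential inclusions and the existence of periodic solutions," *Dokl. Akad. Nauk SSSR*, vol. 321, no. 4, pp. 687–691, 1991.

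[6] W. Clark, A. Bloch, and L. Colombo, "A Poincaré-Bendixson theorem for hybrid systems," arXiv:1801.09014, 2018.

[7] J. Bochi and I. D. Morris, "A Poincaré-Bendixson theorem for Bebutov shifts and applications to switched systems," arXiv:2601.05863, 2026.

[8] J. R. Munkres, *Topology*, 2nd ed. Prentice Hall, 2000.

## Appendix

### A. Proofs for Section IV

*Proof of Lemma 1.* (a) For a continuous flow, the time of entry into an open set is upper semicontinuous, and the time of entry into a closed set is lower semicontinuous. Thus $e$ is upper semicontinuous. It is finite because no complete trajectory of $\mathcal S$ stays in $\mathrm{Dom}(2)$.

The $f_2$-orbit of a point of $M\setminus\tilde G$ lies in $\{g>0\}$ for small positive times, so by Assumption 3 it next meets $G$ in $\tilde G$. Hence $E(M)\subseteq\tilde G$, and on $M$ the function $e$ is also the time of entry into the closed set $\tilde G\cup Z$. So $e$ and $E$ are continuous on $M$.

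On $D$, the time $\tau^1_{S_p}$ is lower semicontinuous because it is the time of entry into $\overline{S_p}$. It is upper semicontinuous because $s$ changes sign at the crossing, near which $\nabla s\cdot f_1>0$. So $P$ is continuous.

(b) Let $w=\phi_2(z,h)$ with $z\in\tilde G$ and $0<h<T_2$. The backward $f_2$-orbits of points near $w$ cross $\tilde G$ after a time near $h$, so $D$ is a neighbourhood of $w$. If $w$ were in $G$, then $\phi_1(w,-\varepsilon)$ would violate Assumption 2 for small $\varepsilon>0$. Hence $g<0$ at all such $w$, which forces a transition within time $H$. Assumption 2 then keeps the trajectory in $\{g<0\}$ until it reaches $S_p$, so it cannot switch again before then. ∎

*Proof of Lemma 2.* Passages on $S_p$ are in mode 1 and transversal. By induction, we may assume that $x=\gamma(0)$ and $y=\gamma(T)$ are consecutive passages. Extend $\gamma$ to a complete trajectory, which tends to $0$ without reaching it. This trajectory is injective, since a loop could be repeated forever. (If the modes at the two ends of the loop differ, the point lies on $G$, where either transition is allowed.) In particular, $y\ne x$.

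Suppose that $y>x$, and let $J$ be the simple closed curve $\gamma([0,T])\cup[x,y]$. Take a thin flow box around $[x,y]$, with coordinates $(z,t)\mapsto\phi_1(z,t)$, $z\in S_p$. The complement of $J$ in this box consists of the two connected sets
$$A^-=\{z<x\}\cup\{z<y,\ t<0\},\qquad A^+=\{z>y\}\cup\{z>x,\ t>0\}.$$
By the Jordan curve theorem [8, Theorem 63.4], $\mathbb R^2\setminus J$ has two components, each with boundary $J$. So $A^-$ and $A^+$ lie in different components, say $U^-$ and $U^+$.

The arc $[0,x)$ of $\overline{S_p}$ misses $J$, so $0\in U^-$. Just after time $T$, the trajectory is in $A^+$, so it must meet $J$ again. By injectivity, it first does so at a point of $(x,y)$. Just before that moment it is in $A^-$, although it has not yet left $U^+$. This is a contradiction. ∎

*Proof of Lemma 3.* We pass to subsequences freely. The first pieces start in a bounded set and end in $\mathrm{Dom}(2)$, away from $0$. By uniform attraction their durations are bounded, so we may assume that their endpoints converge. The middle durations are then bounded, by Lemma 1(a). The last pieces start in a bounded set and end at $y_k\ge x$, so their durations are bounded too.

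Let all three durations converge. The limit is a curve in three pieces that goes from $x$, through $\mathrm{Dom}(2)$, to $y=\lim y_k\in S_p$. Each piece starts in the domain of its mode, since the domains are closed. If a piece stayed outside that domain throughout a compact time interval longer than $H$, then for large $k$ the laps would do so for longer than $H_k$, which is impossible.

Finally, delete any piece of length zero. If the middle piece is deleted, the other two join at a point of $\mathrm{Dom}(1)$, so the bound on the delay still holds. ∎

*Proof of Lemma 4.* Let $\gamma$ be the lap, let $b$ be the end of its mode 2 phase, and take $\alpha,\beta$ from Definition 2. For $t\in(\alpha,b]$, let $\gamma_t$ follow $\gamma$ until time $t$ and then continue without delay to
$$F(t)=\begin{cases}P(E(\gamma(t))), & t\le\beta,\\ P(\gamma(t)), & t\ge\beta.\end{cases}$$
In the first case $\gamma(t)\in M$. In the second case $\gamma(t)\in D$, because $b-\beta\le H<T_2$. The two formulas agree at $\beta$, so $F$ is continuous by Lemma 1(a). Moreover, $F(b)=y$.

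Each $\gamma_t$ is a lap of $\mathcal S_H$ from $x$ to $F(t)$. As there is no closed orbit, $F$ never takes the value $x$. If $y\ge x$, the intermediate value theorem therefore gives $F>x$ on all of $(\alpha,b]$.

Now $\gamma_t$ lies outside the domain of its mode only at times in $(\alpha,t]$, and it is also a lap of $\mathcal S_{t-\alpha}$. Letting $t\downarrow\alpha$ in Lemma 3 gives a non-constant trajectory of $\mathcal S$ from $x$ to a point $y'\ge x$ of $S_p$. This contradicts Lemma 2. ∎

*Proof of Proposition 1.* Let $\gamma$ be a regular complete trajectory. Regular phases end, by Lemma 1(b). So if $\gamma$ has finitely many phases, the last is in mode 1 and $\gamma$ tends to $0$.

Suppose that it has infinitely many. By Lemma 1(b), from some time on $\gamma$ meets $S_p$ only in mode 1, and does so between any two mode 2 phases. Let $x_1,x_2,\dots$ be these passages. The piece from $x_k$ to $x_{k+1}$ is either an arc of an $f_1$-orbit or a regular lap, and it is a lap for infinitely many $k$.

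By Lemmas 2 and 4, the sequence $(x_k)$ decreases. No $x_k$ lies in $B$, since no transition could follow, so the limit $x$ belongs to $S_p$. Lemma 3, applied to the laps, gives a non-constant trajectory of $\mathcal S_H$ from $x$ to $x$. It starts in mode 1 and can be continued from $x$ in mode 1. This yields a closed orbit, which is a contradiction. ∎

### B. Proofs for Section V

*Proof of Corollary 1.* Let $H<\min(T_2,\hat\sigma)$, and let $\gamma$ be a complete trajectory of $\mathcal S_H$. By Theorem 1, it suffices to show that $\gamma$ is regular.

By the GAS hypotheses, neither field vanishes on $Z$. As there is no closed orbit, $\gamma$ visits each point of $Z$ at most once in each mode, and each exceptional point of condition 2 at most once in mode 1. Let $t_0$ be later than all these visits. No mode 2 phase is endless: it would meet $M$ after $t_0$, then reach $\tilde G$, and then end by Lemma 1(b).

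A mode 2 phase that starts after $t_0$ starts in $M$, so it cannot end before reaching $\tilde G$. Let $\beta$ be the first time at which it does so. By Lemma 1(b), each such phase except the first is reached along an $f_1$-orbit from the preceding passage on $S_p$, which is not exceptional. Let $\alpha$ be the first time in $\mathrm{Dom}(2)$ after that passage. Condition 2 gives $\gamma([\alpha,\beta])\subseteq M$, so the phase is regular.

For the last assertion, the first visit to $\mathrm{Dom}(2)$ of the $f_1$-orbit of $x\in S_p$ ends at a point where $\nabla g\cdot f_1\le0$. This point lies in $\tilde G\cup Z$. If it lies in $\tilde G$, Assumption 2 excludes a second visit before $S_p$. Each point of $Z$ is reached in this way, before a return to $S_p$, from at most one $x$. ∎

*Proof of Proposition 2.* We have $f_2=(1-\theta c(u),-c(u))$ on $W_1$ and $f_2=(c(u-3),1)$ on $W_2$. Let
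$$R_1=\{\theta>1,\ u<\tfrac23\}\setminus\operatorname{int}W_1,\qquad R_2=\{\theta\ge5,\ u>3\}.$$
The formulas give
$$\tilde G=G\cap(R_1\cup R_2),\qquad Z=\{(1,-\tfrac12),\ (\tfrac32,\tfrac23),\ (3,3),\ (5,3)\}.$$

*The assumptions.* Assumption 1 is clear. No $f_2$-orbit arrives at $Z$ from the interior of $\mathrm{Dom}(2)$. Indeed, orbits are horizontal in $W_1\cap\{u\le0\}$ and vertical in $W_2\cap\{u\le3\}$, while at $(\frac32,\frac23)$ we have $\dot\theta=0$ and $\ddot\theta=1$. This gives Assumption 3.

An $f_2$-orbit that remained in $W_i$ would eventually have $\dot\theta\ge\frac14$, so every such orbit leaves $W_i$. It leaves into $R_i$ and stays there until it meets $S_p$. From $R_i$, the $f_1$-orbits run to $S_p$ without meeting $G$ again. This gives Assumption 2. Since $\dot\theta\le1$ everywhere, $T_2\ge2\pi-5>\frac54$. Assumption 4 of [1] holds for every system, because it repeats a condition in the definition of the set to which it applies.

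Now let $H\le\frac54$. A mode 2 phase that starts in $W_i$ ends in $R_i$, so every complete trajectory other than the equilibrium crosses $S_p$ infinitely often. On $\{u\le\frac23\}$ we have $\dot u\le0$ in both modes, and $u$ drops by $\frac12$ on each turn. Hence any complete trajectory that reaches this set tends to $0$. This applies to every one that starts a mode 2 phase in $W_1$.

*The value of $\sigma$.* At heights $u\ge0$, crossing $W_1$ in mode 1 takes time $1$. If $H<1$, a turn that starts at such a height must switch in $W_1$, so every complete trajectory converges. Undelayed complete trajectories exist from every point: use $f_2$ from each entry into the interior of $\mathrm{Dom}(2)$ until the next exit, and $f_1$ otherwise. So $0$ is GAS for $\mathcal S_H$ when $0\le H<1$.

If $H\ge1$, a trajectory with $u>3$ can ignore $W_1$ and switch on entering $W_2$. There $\dot u=1\ge\dot\theta$, so $u$ gains at least $2$ on each turn and loses only $\frac12$. This trajectory is unbounded. Hence $\sigma=1<T_2$.

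*The bound on $\hat\sigma$.* Suppose that $H\le\frac54$ and that there is a closed orbit, repeated forever. It must use mode 2, since $0$ is GAS for $f_1$, and it never does so in $W_1$. So it has a mode 2 phase starting in $W_2$, after which its next turn starts with $u>\frac52$.

At such heights, the interior of $W_2$ contains the segment $3.2\le\theta\le4.8$. The trajectory must therefore switch in $W_2$ at some $\theta\le4.45$. Before leaving $W_2$ at $\theta=5$, it gains at least $0.55$ in $u$. So this turn and every later one raise $u$ by at least $0.05$, which contradicts periodicity. Hence $\hat\sigma\ge\frac54$. ∎
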